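\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Er}{\mathrm{E}_{i\bullet}}
\newcommand{\Ec}{\mathrm{E}_{\bullet j}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\T}{\top}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nl}[1]{\|#1\|_{L_2}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

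\title{\bf A Short Proof of the Limiting Error of Transfer Learning
for Ridge-Regularized Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu, Guo and Liu characterized the estimation error of Trans-RR, a two-stage robust ridge estimator, when the dimension grows in proportion to the sample sizes.
We give a short, self-contained proof of their theorem, including non-Gaussian predictors with random scales and errors without moments.
The key step is a four-term algebraic identity that splits a bilinear form in the design into a row part and a column part.
Two applications of convexity then identify the limit.
The proof needs no expansion of the estimator, random matrix estimate, Gaussian comparison inequality or universality theorem.
It also shows that the limiting equations have a unique solution.
\end{abstract}

\section{Introduction}\label{sec:intro}

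A common way to borrow information from a related study is to fit a model to that study and then correct the fit on the data of interest.
\citet{bastani} and \citet{li} analyzed this strategy under sparsity.
For dense coefficients and heavy-tailed errors, \citet{lyu} proposed Trans-RR, which uses a robust loss and a ridge penalty at both stages.
Their main theorem says that, when $p/n\to\kappa\in(0,\infty)$, the estimation error is described by two scalar equations.
The source study enters these equations only through the distance between its fit and the target coefficient.

For a single study, such equations go back to \citet{ekpnas}, and several methods of proof are available.
\citet{ek13,ek18} expands the estimator after deleting an observation or a predictor, and then studies traces and quadratic forms of inverse Hessians.
\citet{lyu} adapt this method through more than twenty-five intermediate results, and import further estimates from \citet{ek18}.
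For Gaussian designs, \citet{dm} use the state evolution of approximate message passing, and \citet{tah} use the comparison inequality of \citet{gordon}.
\citet{hs} carry the latter approach over to designs with independent entries by a Lindeberg replacement argument for constrained minima.
Recently, \citet{yaakoubi} and \citet{zhang} have studied predictors with dependent coordinates.
The proof of \citet{zhang} is a Hamilton--Jacobi interpolation under a Poincar\'e inequality for the data, a condition that excludes Cauchy errors.
Thus the proofs that we know for non-Gaussian designs need a second-order analysis of the estimator or an interpolation to a second model.

Our contribution is a proof that needs neither.
First, we show that $\zeta^\T A\xi$, where $A$ is the normalized design, splits in expectation into a row term and a column term whenever $\xi$ and $\zeta$ depend weakly on each entry of $A$.
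Second, we combine this identity with two tangent-line inequalities for the loss.
The result is $\tau(r-r_0)^2\le 0$, where $\tau$ is the ridge parameter, $r_0$ is any subsequential limit of the error and $r$ comes from any solution of the equations.
This gives convergence and the uniqueness of $r$ at once.
Third, we show that an elementary fourth-moment bound is all that is required of the source fit.
The main probabilistic tools are the Efron--Stein inequality and the one-dimensional central limit theorem.

Several ingredients have precedents.
The row and column terms are cavity fields, closely related to those of \citet{ek13,ek18} and \citet{bao}.
Deleting a predictor to bound a coordinate is also taken from \citet{ek13,ek18}; see \citet{hs} for a similar use.
Our identity has the form of Gordon's auxiliary problem.
The two operators in it resemble the creation operators in \citet{jp} and \citet{bandeira}, and Hilbert-space formulations of the limiting problem appear in \citet{bk} and \citet{celentano}.
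The points at which we apply convexity are modeled on message passing updates such as those of \citet{dm}.
Concentration through Hamming distance is classical \citep{ledoux}.
What we believe to be new is the finite-sample identity \eqref{eq:identity} and its direct use with convexity.

Section \ref{sec:method} recalls the model and the estimator.
Section \ref{sec:theory} states the assumptions and the theorem, and Section \ref{sec:disc} comments on the scope of the method.
The complete proof is in the Supplementary Material that follows the references.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$ for the $\ell_2$, $\ell_4$ and supremum norms, and $\mathbf 1_m$ for the all-ones vector in $\RR^m$.
For random vectors, $\ip{\xi}{\xi'}=\E(\xi^\T\xi')$ and $\nl{\xi}^2=\ip{\xi}{\xi}$; note that these include an expectation.
Constants $C$ do not depend on $n$.
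The symbol $n^{o(1)}$ stands for a quantity that is $O(n^\gamma)$ for every $\gamma>0$.

\section{Methodology}\label{sec:method}

\subsection{Problem setup}

The target and source samples are independent of each other and follow the linear models
\[
y_i=x_i^\T\beta_0+\epsilon_i\quad(1\le i\le n),\qquad
y_i^{(1)}=(x_i^{(1)})^\T w_0+\epsilon_i^{(1)}\quad(1\le i\le n_1).
\]
The aim is to estimate $\beta_0\in\RR^p$.

\subsection{Trans-RR algorithm}

Fix convex losses $\rho,\tilde\rho$ and constants $\tau,\tau_1>0$.
The estimator of \citet{lyu} is $\hat\beta=\hat w+\hat\delta$, where
\begin{align*}
\hat w&=\argmin_{w\in\RR^p}\Big[\frac1{n_1}\sum_{i=1}^{n_1}\tilde\rho\{y_i^{(1)}-(x_i^{(1)})^\T w\}+\frac{\tau_1}2\|w\|^2\Big],\\
\hat\delta&=\argmin_{\delta\in\RR^p}\Big[\frac1n\sum_{i=1}^n\rho\{y_i-x_i^\T(\hat w+\delta)\}+\frac\tau2\|\delta\|^2\Big].
\end{align*}
Both stages are instances of one problem. For $b\in\RR^p$, let
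\begin{equation}\label{eq:u}
u(b)=\argmin_{\theta\in\RR^p}\Big[\frac1n\sum_{i=1}^n\rho(\epsilon_i+x_i^\T\theta)+\frac\tau2\|\theta-b\|^2\Big].
\end{equation}
The substitution $\theta=\beta_0-\hat w-\delta$ gives $\beta_0-\hat\beta=u(\beta_0-\hat w)$.
Likewise, $w_0-\hat w$ solves the source version of \eqref{eq:u} with $b=w_0$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Technical assumptions}

\begin{assumption}\label{ass:A}\
\begin{itemize}
\item \textbf{A1:} $p/n\to\kappa\in(0,\infty)$.
\item \textbf{A2:} The loss $\rho$ is convex and differentiable. Its derivative $\psi$ is bounded, Lipschitz, and continuously differentiable outside a finite set, and $\sign\psi(x)=\sign x$.
\item \textbf{A3:} $x_i=\lambda_i\cX_i$, where $\cX_i^\T$ is row $i$ of an $n\times p$ matrix $\cX$ whose entries are independent with mean $0$ and variance $1$. For each $k$, $\sup_{n,i,j}\E|\cX_{ij}|^k<\infty$.
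\item \textbf{A4:} The laws of the $\lambda_i$ belong to a fixed finite family, with $\E\lambda_i^2=1$ and $\E\lambda_i^4<\infty$. With probability tending to one, $\max_i|\lambda_i|$ is at most a deterministic $n^{o(1)}$.
\item \textbf{A5:} The laws of the $\epsilon_i$ belong to a fixed finite family and have densities. The matrix $\cX$ and all the $\lambda_i$ and $\epsilon_i$ are mutually independent.
\item \textbf{A6:} For each pair of laws, the proportion of indices $i$ at which $(\epsilon_i,\lambda_i)$ has those laws converges.
\item \textbf{A7:} $\|\beta_0\|=O(1)$ and $\|\beta_0\|_\infty=O(n^{-\mathrm e})$ for some $\mathrm e>0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:B}\
\begin{itemize}
\item \textbf{B1:} $p/n_1\to\kappa_1\in(0,\infty)$.
\item \textbf{B2:} The loss $\tilde\rho$ is convex and has a bounded derivative.
\item \textbf{B3:} $x_i^{(1)}=\lambda_i^{(1)}\cX_i^{(1)}$ and $\E(\lambda_i^{(1)})^4\le C$. The matrix $\cX^{(1)}$ is as in A3 and is independent of the collection $(\epsilon_i^{(1)},\lambda_i^{(1)})_{i\le n_1}$.
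\item \textbf{B4:} The bounds in A7 hold for $w_0$.
\end{itemize}
\end{assumption}

These conditions are implied by Assumptions A and B of \citet{lyu}.
We have dropped the requirements that our proof does not use, among them concentration of convex functions of the design, symmetry and unimodality of the errors, and $\mathrm e>1/3$.
We also do not need $\psi'$ to be Lipschitz, so the Huber loss is allowed without smoothing.
We set $\psi'=0$ where it is undefined.

\subsection{Asymptotic characterization of estimation error}

For a convex function $f$, let $\prox(f)(x)$ be the minimizer of $f(z)+\|z-x\|^2/2$.
Let $(\epsilon,\lambda)$ have the mixture law given by the limiting proportions in A6, and let $Z\sim N(0,1)$ be independent of it.
An expectation involving $(\epsilon,\lambda)$ is then the limit of the average over $i$ of the same expectation for $(\epsilon_i,\lambda_i)$.
For $r,c\ge0$, put
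\[
W=\epsilon+r\lambda Z,\qquad R=\prox(c\lambda^2\rho)(W),\qquad\text{so that}\quad R+c\lambda^2\psi(R)=W.
\]
Given $B\ge0$, consider the following equations for $(r,c)$:
\begin{equation}\label{eq:system}
\begin{dcases}
\E\big\{[\prox(c\lambda^2\rho)]'(W)\big\}=1-\kappa+\tau c,\\
\kappa\,\E\Big\{\frac{(W-R)^2}{\lambda^2}\Big\}+\tau^2B^2c^2=\kappa^2r^2.
\end{dcases}
\end{equation}
The ratio equals $c^2\lambda^2\psi^2(R)$ and is read as zero when $\lambda=0$.
For $B=\|\beta_0-\hat w\|$, this is the system in Theorem 1 of \citet{lyu}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:A} and \ref{ass:B} hold.
For each $B\ge0$, system \eqref{eq:system} has exactly one solution $(r(B),c(B))$ in $[0,\infty)^2$.
Both components are positive, and $r(\cdot)$ is continuous.
With $r_\rho(\kappa)=r(\|\beta_0-\hat w\|)$, for every $t>0$,
\begin{equation}\label{eq:main}
\Pr\Big\{\big|\|\hat\beta-\beta_0\|-r_\rho(\kappa)\big|>t\ \Big|\ \hat w\Big\}\longrightarrow0
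\end{equation}
in probability.
Moreover, \eqref{eq:main} holds along every given sequence of values of $\hat w$ that obeys the bounds in A7.
\end{theorem}

Since $\|\beta_0-\hat w\|$ varies with $n$, so does $r_\rho(\kappa)$, and \eqref{eq:main} spells out the conditional statement $\|\hat\beta-\beta_0\|\to r_\rho(\kappa)$ of \citet{lyu}.
We do not assume that $\|\beta_0-\hat w\|$ converges.
If it converges to a constant $B$ in probability, then the error converges to $r(B)$.

We deduce the theorem from a single-study statement, which is a version of Theorem 2.1 of \citet{ek18} and which we prove from scratch.

\begin{proposition}\label{prop:single}
Assume A1--A6.
Let $b$ be deterministic, with $\|b\|\to B$ and $\|b\|_4^4=O(n^{-\gamma})$ for some $\gamma>0$.
If $(r,c)\in[0,\infty)^2$ is any solution of \eqref{eq:system}, then $\|u(b)\|\to r$ in probability.
\end{proposition}

The proof uses an equivalent form of the equations. Define
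\begin{equation}\label{eq:as}
a=\E\Big\{\frac{\lambda^2\psi'(R)}{1+c\lambda^2\psi'(R)}\Big\},\qquad
s=\big[\E\{\lambda^2\psi^2(R)\}\big]^{1/2}.
\end{equation}
Given $\lambda$, the variable $W$ has a density and is a strictly increasing function of $R$.
Hence $R$ almost surely avoids both $0$ and the finite set in A2.
Implicit differentiation gives $[\prox(c\lambda^2\rho)]'(W)=\{1+c\lambda^2\psi'(R)\}^{-1}$, whose mean is $1-ca$.
Therefore \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:fixed}
(\tau+a)c=\kappa,\qquad(\tau+a)r=(\tau^2B^2+\kappa s^2)^{1/2}.
\end{equation}

\section{Discussion}\label{sec:disc}

In the leave-one-out proof, $c$ is the limit of the normalized trace of a random inverse Hessian, and much of the work goes into showing that this limit exists.
Here $c$ is a number chosen in advance from \eqref{eq:system}.
It serves only to construct two points at which the loss is compared with its value at the fit.
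The scales $\lambda_i$ and errors $\epsilon_i$ are absorbed into a deterministic separable loss, so they add almost nothing to the argument.

The method has limits.
As written, it gives no rate of convergence, nor the coordinatewise limit laws of \citet{ek18}.
It uses the Lipschitz continuity of $\psi$, and so leaves out the absolute loss treated by \citet{hs}.
It also relies on independence of the entries of $\cX$.
None of these extensions is part of the theorem of \citet{lyu}.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Assumptions}\label{sec:working}

\paragraph{Notation.}
Put $A=\cX/\sqrt n$ and $\Lambda=n^{-1}\sum_i\lambda_i^2$, and let
\[
\ell(z)=\frac1n\sum_{i=1}^n\rho(\epsilon_i+\sqrt n\,\lambda_iz_i),\qquad z\in\RR^n.
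\]
The function $\ell$ is convex, and $\|\nabla\ell(z)\|^2\le\|\psi\|_\infty^2\Lambda$.
The vector $u=u(b)$ minimizes $F(\theta)=\ell(A\theta)+\tau\|\theta-b\|^2/2$, so
\begin{equation}\label{eq:kkt}
A^\T v=\tau(b-u),\qquad\text{where } v=\nabla\ell(Au).
\end{equation}

\paragraph{Standard facts.}
Besides Brouwer's fixed point theorem and Lyapunov's central limit theorem, we use the following textbook results.
\begin{itemize}
\item \textbf{F1} (Efron--Stein).
If $f$ is a square-integrable function of independent variables, and $f^{(k)}$ is its value after the $k$th variable is resampled, then $\var f\le\frac12\sum_k\E(f-f^{(k)})^2$ \citep[Theorem 3.1]{blm}.
\item \textbf{F2.}
For a convex $f$ on $\RR^n$, both $\prox(f)$ and $\mathrm{Id}-\prox(f)$ are $1$-Lipschitz \citep{moreau}.
If $\nabla f$ is $K$-Lipschitz, then $\|\nabla f(z)-\nabla f(z')\|^2\le K\{\nabla f(z)-\nabla f(z')\}^\T(z-z')$ \citep[Theorem 2.1.5]{nesterov}.
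\item \textbf{F3.}
Let $\mathcal W(X,Y)$ be the least value of $\nl{X-Y}$ over couplings of the real variables $X$ and $Y$. It is attained by the quantile coupling.
Convergence in law together with convergence of second moments implies convergence in the metric $\mathcal W$ \citep[Theorem 6.9]{villani}.
\end{itemize}

\paragraph{Working conditions.}
Fix $b$, $B$ and $(r,c)$ as in Proposition \ref{prop:single}, with $a,s$ as in \eqref{eq:as}.
To prove the proposition we may assume the following, for some $K=n^{o(1)}$ with $K\ge1/\tau$.
\begin{itemize}
\item \textbf{W1.}
The $\epsilon_i$ and $\lambda_i$ are deterministic, and $\Lambda\to1$.
The map $\nabla\ell$ is $K$-Lipschitz, with $\|\nabla\ell(z)\|\le C$ and $\|\nabla\ell(z)\|_\infty\le K/\sqrt n$ for all $z$.
\item \textbf{W2.}
With $R_i=\prox(c\lambda_i^2\rho)(\epsilon_i+r\lambda_iZ)$ and $\E_Z$ the expectation over $Z$ alone,
\[
\frac1n\sum_i\E_Z\Big\{\frac{\lambda_i^2\psi'(R_i)}{1+c\lambda_i^2\psi'(R_i)}\Big\}\to a,\qquad
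\frac1n\sum_i\E_Z\{\lambda_i^2\psi^2(R_i)\}\to s^2.
\]
\item \textbf{W3.}
$|A_{ij}|\le K/\sqrt n$ for all $i,j$.
\end{itemize}

Indeed, $\Lambda$ and the two averages in W2 have independent summands bounded by $C\lambda_i^2$.
They converge in probability by A6 and Chebyshev's inequality.
So there are sets of values of $(\epsilon_i,\lambda_i)_{i\le n}$, with probability tending to one, on which these three convergences are uniform and $\max_i|\lambda_i|\le n^{o(1)}$.
Since $\cX$ is independent of these variables, it suffices to treat an arbitrary sequence of values from those sets.
This gives W1 and W2.

For W3 we truncate.
By A3 there is $K_0=n^{o(1)}$ with $K_0\ge2$ and $\E(\cX_{ij}^2;|\cX_{ij}|>K_0)\le n^{-3}$ for all $i,j$.
Let $T_{ij}$ be the union of $\{|\cX_{ij}|>K_0\}$ and an independent event of probability $n^{-3}$.
Then $n^{-3}\le\Pr(T_{ij})\le2n^{-3}$ and $\E(\cX_{ij}^2\mid T_{ij})\le2$.
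On $T_{ij}$, replace $\cX_{ij}$ by $\mu_{ij}\pm\sigma_{ij}$ with a fair random sign, where $\mu_{ij}$ and $\sigma_{ij}^2$ are its mean and variance given $T_{ij}$.
Do this independently for each entry.
The new entries have mean $0$ and variance $1$, satisfy A3, and are bounded by $K_0$, because $|\mu_{ij}|+\sigma_{ij}\le2$.
The matrix changes with probability at most $2p/n^2\to0$.

\medskip
Write $\E_{ij}$, $\Er$ and $\Ec$ for integration over entry $(i,j)$, row $i$ and column $j$ of $A$, with all other entries held fixed.
These are commuting orthogonal projections in $L_2$.
For a scalar or vector function $\xi$ of $A$, put
\[
D(\xi)=\sum_{i,j}\nl{\xi-\E_{ij}\xi}^2=\frac12\sum_{i,j}\E\|\xi(A)-\xi(A^{ij})\|^2,
\]
where $A^{ij}$ is $A$ with entry $(i,j)$ resampled.
Applying F1 within each row, or within each column, gives
\begin{equation}\label{eq:ES}
\sum_i\nl{\xi-\Er\xi}^2\le D(\xi),\qquad\sum_j\nl{\xi-\Ec\xi}^2\le D(\xi).
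\end{equation}

\begin{definition}
A sequence of random vectors $\xi=\xi(A)$
\begin{itemize}
\item is \emph{stable} if $\nl\xi=O(1)$ and $D(\xi)\le n^{o(1)}$;
\item is \emph{diffuse} if $\E\|\xi\|_4^4=O(n^{-\gamma})$ for some $\gamma>0$;
\item has \emph{radius} $t$ if $\E(\|\xi\|-t)^2\to0$.
\end{itemize}
\end{definition}

The second formula for $D$ shows that a $C$-Lipschitz map multiplies $D$ by at most $C^2$.

\section{Proof for Theorem \ref{thm:main}}

Lemmas \ref{lem:exist} and \ref{lem:diffuse} do not use W1--W3.
These conditions are in force from Lemma \ref{lem:stable} to the end of the proof of Proposition \ref{prop:single}.

\subsection{Preliminaries}

\begin{lemma}\label{lem:exist}
For every $B\ge0$, system \eqref{eq:system} has a solution, and every solution has $r,c,s>0$.
For every $B_0$, the triples $(B,r,c)$ that satisfy \eqref{eq:system} and $0\le B\le B_0$ form a compact set.
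\end{lemma}

\begin{proof}
By \eqref{eq:fixed}, the solutions are the fixed points of
\[
(r,c)\longmapsto\frac1{\tau+a}\big((\tau^2B^2+\kappa s^2)^{1/2},\ \kappa\big).
\]
As noted after \eqref{eq:as}, $R$ is almost surely a nonzero continuity point of $\psi'$.
Hence $s>0$, and the map is continuous in $(B,r,c)$ by dominated convergence.
Its values have positive coordinates and lie in the rectangle
$[0,(B^2+\kappa\|\psi\|_\infty^2/\tau^2)^{1/2}]\times[0,\kappa/\tau]$.
Brouwer's theorem gives a fixed point, and the set of triples is closed and bounded.
\end{proof}

\subsection{On \texorpdfstring{$u$ and $v$}{u and v}}

If $\zeta\in\RR^n$ is independent of column $j$ of $A$, expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\E\Big(\sum_iA_{ij}\zeta_i\Big)^4\le Cn^{-2}\,\E\|\zeta\|^4.
\end{equation}

\begin{lemma}\label{lem:diffuse}
Assume only A1, A3, and that $\rho$ is convex with a bounded derivative.
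For any deterministic $b$ and $(\epsilon_i,\lambda_i)_{i\le n}$, and with $C$ not depending on them,
\[
\E\|u\|_4^4\le C(\|b\|_4^4+\Lambda^2/n),\qquad\E\|u\|^4\le C(\|b\|^4+\Lambda^2).
\]
\end{lemma}

\begin{proof}
Let $u^{[j]}$ minimize $F$ on $\{\theta:\theta_j=0\}$.
Then $\zeta=\nabla\ell(Au^{[j]})$ does not depend on column $j$, and all coordinates of $\nabla F(u^{[j]})$ other than the $j$th vanish.
Since $F$ is $\tau$-strongly convex,
\[
|u_j|\le\|u-u^{[j]}\|\le\frac1\tau\|\nabla F(u^{[j]})\|=\Big|\frac1\tau\sum_iA_{ij}\zeta_i-b_j\Big|.
\]
By \eqref{eq:fourth}, $\E u_j^4\le C(b_j^4+\Lambda^2/n^2)$.
Summing over $j$ gives the first bound.
The second follows from $(\E\|u\|^4)^{1/2}\le\sum_j(\E u_j^4)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:stable}
The vectors $u$ and $v$ are stable, and $u$ is diffuse.
Every subsequence has a further subsequence along which $u$ and $v$ have radii.
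\end{lemma}

\begin{proof}
By Lemma \ref{lem:diffuse} and W1, $\E\|u\|^4=O(1)$, $\|v\|\le C$, and $\E\|u\|_4^4=O(n^{-5\alpha})$ for some $\alpha>0$.

Let $A,A'$ be any two matrices obeying W3, with solutions $(u,v)$ and $(u',v')$, and put $\Delta=A-A'$.
By \eqref{eq:kkt} and F2,
\[
\tau\|u-u'\|^2=(A'^\T v'-A^\T v)^\T(u-u'),\qquad
K^{-1}\|v-v'\|^2\le(v-v')^\T(Au-A'u').
\]
Add these, and write $d^2=\|u-u'\|^2+\|v-v'\|^2$. Since $\tau\ge1/K$,
\begin{equation}\label{eq:perturb}
d^2/K\le v^\T\Delta u'-v'^\T\Delta u=(v-v')^\T\Delta u-v^\T\Delta(u-u').
\end{equation}

\emph{Stability.}
The last expression and the Cauchy--Schwarz inequality give $d^2\le K^2(\|\Delta u\|^2+\|\Delta^\T v\|^2)$.
In particular, $u$ and $v$ are continuous in $A$.
For $A'=A^{ij}$ we get $d^2\le4K^4(u_j^2+v_i^2)/n$.
Summing over $i,j$ yields $D(u)+D(v)\le CK^4$.

\emph{Radii.}
Let $f$ be one of $\pm\|u\|$, $\pm\|v\|$, let $\mu$ be a median of $f$, and fix $t>0$.
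Among the matrices obeying W3, consider the compact sets
\[
S=\{f\le\mu,\ \|u\|_\infty\le n^{-\alpha}\},\qquad S'=\{f\ge\mu+t,\ \|u\|_\infty\le n^{-\alpha}\}.
\]
By Markov's inequality, $\Pr(\|u\|_\infty>n^{-\alpha})\to0$, so $\Pr(S)\ge1/3$ for large $n$.
If $A\in S$ and $A'\in S'$ differ in $m$ entries, the middle expression in \eqref{eq:perturb}, with W1 and W3, gives
\[
t^2\le d^2\le4K^3m\,n^{-1-\alpha}.
\]
Thus $m\ge m_n:=t^2n^{1+\alpha}/(4K^3)$.
Let $H(A)$ be the least number of entries of $A$ that must be changed to reach $S$.
It is $0$ on $S$, is at least $m_n$ on $S'$, and moves by at most $1$ when one entry changes.
By F1,
\[
m_n^2\Pr(S)\Pr(S')\le\var H\le np/2.
\]
As $m_n/n\to\infty$, we obtain $\Pr(S')\to0$, and hence $\Pr(f\ge\mu+t)\to0$.
So $\|u\|$ and $\|v\|$ differ from their medians by $o(1)$ in probability.
The fourth-moment bounds show that the medians are bounded and that this convergence holds in $L_2$.
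It remains to choose a subsequence along which both medians converge.
\end{proof}

\subsection{Averaging out an observation or a predictor}

For functions $\xi\in\RR^p$ and $\zeta\in\RR^n$ of $A$, define $L\xi\in\RR^n$ and $M\zeta\in\RR^p$ by
\[
(L\xi)_i=\sum_jA_{ij}\,\Er\xi_j,\qquad(M\zeta)_j=\sum_iA_{ij}\,\Ec\zeta_i.
\]
These are $A\xi$ and $A^\T\zeta$, modified so that each row or column multiplies a vector independent of it.
In particular, $\Ec(M\zeta)_j=0$, and
\begin{equation}\label{eq:iso}
\Er\{(L\xi)_i^2\}=\|\Er\xi\|^2/n,\qquad\Ec\{(M\zeta)_j^2\}=\|\Ec\zeta\|^2/n.
\end{equation}
Hence $\nl{L\xi}\le\nl\xi$ and $\nl{M\zeta}^2\le(p/n)\nl\zeta^2$.
Part (a) of the next lemma is the key step.

\begin{lemma}\label{lem:split}
Let $\xi\in\RR^p$ and $\zeta,\zeta'\in\RR^n$ be stable. Then
\begin{itemize}
\item[(a)] $\ip\zeta{A\xi}=\ip\zeta{L\xi}+\ip{M\zeta}\xi+o(1)$;
\item[(b)] $\ip{\tau b-M\zeta}{\tau b-M\zeta'}=\tau^2B^2+\kappa\ip\zeta{\zeta'}+o(1)$;
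\item[(c)] $L\xi$ and $M\zeta$ are stable.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Neither $\Ec\zeta_i$ nor $\Er\xi_j$ depends on $A_{ij}$, so $\E\{A_{ij}(\Ec\zeta_i)(\Er\xi_j)\}=0$.
Multiplying out the right-hand side below therefore gives
\begin{equation}\label{eq:identity}
\ip\zeta{A\xi}-\ip\zeta{L\xi}-\ip{M\zeta}\xi
=\sum_{i,j}\E\big\{A_{ij}(\zeta_i-\Ec\zeta_i)(\xi_j-\Er\xi_j)\big\}.
\end{equation}
By W3, the Cauchy--Schwarz inequality and \eqref{eq:ES}, this is at most $K\{D(\zeta)D(\xi)/n\}^{1/2}=o(1)$ in absolute value.

(b) The cross terms vanish because $b$ is deterministic and $M\zeta$, $M\zeta'$ have mean zero.
By polarization of \eqref{eq:iso},
\[
\ip{M\zeta}{M\zeta'}=\frac1n\sum_j\ip{\Ec\zeta}{\Ec\zeta'}
=\frac pn\ip\zeta{\zeta'}-\frac1n\sum_j\ip{\zeta-\Ec\zeta}{\zeta'-\Ec\zeta'}.
\]
The last term is $o(1)$ by \eqref{eq:ES}.

(c) For $k\ne i$ we have $(1-\E_{kj})(L\xi)_i=\{L(1-\E_{kj})\xi\}_i$, whose second moment is at most $\nl{\xi-\E_{kj}\xi}^2/n$.
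Also, $(1-\E_{ij})(L\xi)_i=A_{ij}\Er\xi_j$, whose second moment is at most $\E\xi_j^2/n$.
Summing over all indices gives $D(L\xi)\le D(\xi)+\nl\xi^2$.
Exchanging rows and columns gives $D(M\zeta)\le(p/n)\{D(\zeta)+\nl\zeta^2\}$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\xi\in\RR^p$ be stable and diffuse, with radius $r$.
On an enlarged probability space there is a vector $G$ with $\nl{L\xi-G}\to0$ such that each $G_i$ has law $N(0,r^2/n)$.
The $G_i$ need not be independent.
\end{lemma}

\begin{proof}
Fix $\eta>0$.
By Lyapunov's theorem, F3 and scaling, there is $\vartheta>0$, not depending on $n$ or $i$, such that $\mathcal W^2(\cX_i^\T q,\|q\|Z)\le\eta\|q\|^2$ for all deterministic $q$ with $\|q\|_\infty\le\vartheta\|q\|$.
For the remaining $q$, the independent coupling gives the bound $2\|q\|^2\le2\vartheta^{-2}\|q\|_\infty^2$.
So for every $q$,
\[
\mathcal W^2(\cX_i^\T q,rZ)\le2\eta\|q\|^2+4\vartheta^{-2}\|q\|_\infty^2+2(\|q\|-r)^2.
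\]
Given the other rows, $\sqrt n(L\xi)_i=\cX_i^\T q$ with $q=\Er\xi$ fixed.
Let $\sqrt n\,G_i\sim N(0,r^2)$ be its conditional quantile coupling.
Averaging over $i$, and using Jensen's inequality and \eqref{eq:ES}, we find
\[
\nl{L\xi-G}^2\le2\eta\nl\xi^2+4\vartheta^{-2}\E\|\xi\|_\infty^2+4\E(\|\xi\|-r)^2+4D(\xi)/n.
\]
The last three terms tend to zero, and $\eta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $\zeta\in\RR^n$ be stable, with radius $s$ and $\|\zeta\|\le C$.
Then $(\tau b-M\zeta)/(\tau+a)$ is stable and diffuse, with radius $r$.
\end{lemma}

\begin{proof}
The vector $h=\tau b-M\zeta$ is stable by Lemma \ref{lem:split}(c) and diffuse by \eqref{eq:fourth}.
By \eqref{eq:fixed}, we must show that it has radius $t=(\tau^2B^2+\kappa s^2)^{1/2}>0$.
From \eqref{eq:iso},
\[
Q:=\sum_j\Ec(h_j^2)=\tau^2\|b\|^2+\frac1n\sum_j\|\Ec\zeta\|^2.
\]
Replacing each $\Ec\zeta$ by $\zeta$ changes $Q$ by at most $C\{D(\zeta)/n\}^{1/2}$ in $L_2$, by \eqref{eq:ES} and $\|\zeta\|\le C$.
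Hence $Q\to t^2$ in $L_2$.
Put $f=\|h\|-t$, so that $\nl f=O(1)$ and $D(f)\le D(h)$.
Since $\Ec$ is self-adjoint,
\begin{align*}
t\,\E f^2\le\E\{f(\|h\|^2-t^2)\}
&=\E\{f(Q-t^2)\}+\sum_j\E\{(f-\Ec f)h_j^2\}\\
&\le o(1)+\{D(h)\,\E\|h\|_4^4\}^{1/2}=o(1).\qedhere
\end{align*}
\end{proof}

\subsection{Last steps of the proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
By Lemma \ref{lem:stable}, it suffices to work along a subsequence on which $u$ and $v$ have radii $r_0$ and $s_0$, and to prove that $r_0=r$.

\medskip\noindent\textbf{i. Two comparison points.}
Rescale $u$ and $v$ to the radii predicted by the equations, and build a second vector in $\RR^p$ from $v$:
\[
\bar u=\frac r{r_0}u,\qquad\bar v=\frac s{s_0}v,\qquad\tilde u=\frac{\tau b-M\bar v}{\tau+a}.
\]
If $r_0=0$, take $\bar u=r\mathbf 1_p/\sqrt p$ instead, and if $s_0=0$, take $\bar v=s\mathbf 1_n/\sqrt n$.
In all cases,
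\begin{equation}\label{eq:scale}
\nl{u-(r_0/r)\bar u}\to0,\qquad\ip v{\bar v}\to s_0s.
\end{equation}
By Lemmas \ref{lem:stable} and \ref{lem:radius}, both $\bar u$ and $\tilde u$ are stable and diffuse, with radius $r$.

Let $\Pi=\prox(c\ell)$ and $\phi=\nabla\ell\circ\Pi=(\mathrm{Id}-\Pi)/c$.
By F2 and W1, the maps $\phi$ and $\ell\circ\Pi$ are $C$-Lipschitz, and $\|\phi\|\le C$.
Define
\[
\bar g=\phi(L\bar u),\quad\bar z=\Pi(L\bar u)=L\bar u-c\bar g,\qquad
\tilde g=\phi(L\tilde u),\quad\tilde z=\Pi(L\tilde u)=L\tilde u-c\tilde g.
\]
The vector $\bar g$ is stable by Lemma \ref{lem:split}(c).

The maps $\Pi$ and $\phi$ act coordinatewise, and a change of variable gives
\[
\phi_i(z)=n^{-1/2}\lambda_i\,\psi\{\prox(c\lambda_i^2\rho)(\epsilon_i+\sqrt n\,\lambda_iz_i)\}.
\]
Suppose that each coordinate of $G$ has law $N(0,r^2/n)$.
Then W2 gives $\nl{\phi(G)}\to s$.
By Gaussian integration by parts and W2,
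\[
\ip{\phi(G)}G=\frac rn\sum_i\E_Z\{Z\lambda_i\psi(R_i)\}\to ar^2.
\]
Moreover, $\E\,\ell(\Pi(G))$ is finite and is the same for all such $G$, because $\ell\circ\Pi$ is a sum of functions of single coordinates.
Applying Lemma \ref{lem:clt} to $\bar u$ and to $\tilde u$, we conclude that
\begin{equation}\label{eq:limits}
\nl{\bar g}\to s,\qquad\nl{\tilde g}\to s,\qquad\ip{\bar g}{L\bar u}\to ar^2,\qquad\E\{\ell(\tilde z)-\ell(\bar z)\}\to0.
\end{equation}

\medskip\noindent\textbf{ii. Convexity.}
Since $v=\nabla\ell(Au)$ and $\bar g=\nabla\ell(\bar z)$,
\[
\ell(\tilde z)-\ell(Au)\ge v^\T(\tilde z-Au),\qquad\ell(Au)-\ell(\bar z)\ge\bar g^\T(Au-\bar z).
\]
Add these and take expectations. By \eqref{eq:limits},
\begin{equation}\label{eq:convex}
\ip v{\tilde z}+\ip{\bar g-v}{Au}-\ip{\bar g}{\bar z}\le o(1).
\end{equation}

We bound the three terms from below, using \eqref{eq:scale} and \eqref{eq:limits} throughout.
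In each of the next two displays, the first line follows from Lemma \ref{lem:split}(a) and \eqref{eq:kkt}, the second from Lemma \ref{lem:split}(b) and the Cauchy--Schwarz inequality, and the third from \eqref{eq:fixed}.
For the first term,
\begin{align*}
\ip v{\tilde z}
&=\ip{\tau b-Mv}{\tilde u}-\tau\ip u{\tilde u}-c\ip v{\tilde g}+o(1)\\
&\ge\frac{\tau^2B^2+\kappa s_0s}{\tau+a}-\tau r_0r-cs_0s+o(1)\\
&=\frac{\tau^2B^2}{\tau+a}-\tau r_0r+o(1).
\end{align*}
For the second,
\begin{align*}
\ip{\bar g-v}{Au}
&=\ip{\bar g}{Lu}+\tau\nl u^2-\ip{\tau b-M\bar g}u+o(1)\\
&\ge ar_0r+\tau r_0^2-(\tau^2B^2+\kappa s^2)^{1/2}r_0+o(1)\\
&=\tau r_0^2-\tau r_0r+o(1).
\end{align*}
For the third, again by \eqref{eq:fixed},
\[
-\ip{\bar g}{\bar z}=cs^2-ar^2+o(1)=\tau r^2-\frac{\tau^2B^2}{\tau+a}+o(1).
\]
Substituting the three estimates into \eqref{eq:convex} gives $\tau(r-r_0)^2\le0$.
Hence $r_0=r$.
\end{proof}

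\begin{proof}[Proof of Theorem \ref{thm:main}]
Solutions of \eqref{eq:system} exist and are positive by Lemma \ref{lem:exist}.
Proposition \ref{prop:single}, applied with $b=B\mathbf 1_p/\sqrt p$, shows that all solutions have the same first component $r(B)$.
By Lemma \ref{lem:exist}, the graph of $r(\cdot)$ over any interval $[0,B_0]$ is compact, so $r(\cdot)$ is continuous.
For fixed $r$, the equation $R+c\lambda^2\psi(R)=W$ shows that $|W-R|$ is strictly increasing in $c$ when $\lambda W\ne0$.
The second equation of \eqref{eq:system} therefore determines $c$.

Fix $t>0$ and put
\[
q_n(b)=\Pr\big\{\big|\|u(b)\|-r(\|b\|)\big|>t\big\}.
\]
Since $\hat w$ is independent of the target sample, the conditional probability in \eqref{eq:main} equals $q_n(\beta_0-\hat w)$.
We have $q_n(b)\to0$ for every bounded, diffuse, deterministic sequence $b$.
To see this, pass to subsequences on which $\|b\|$ converges, and use Proposition \ref{prop:single} and the continuity of $r(\cdot)$.
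Because $\|b\|_4^4\le\|b\|_\infty^2\|b\|^2$, this proves the last assertion of the theorem.

Finally, let $\hat b=\beta_0-\hat w$, and choose $\mathrm e\in(0,1/2]$ that is valid in both A7 and B4.
Apply Lemma \ref{lem:diffuse} to the source study, conditionally on its errors and scales, and then integrate over them using B3.
Since $\hat b=(\beta_0-w_0)+(w_0-\hat w)$, we obtain
\[
\E\|\hat b\|^4\le C,\qquad\E\|\hat b\|_4^4\le Cn^{-2\mathrm e}.
\]
For fixed $B_0>0$, let $\mathcal B_n=\{b:\|b\|\le B_0,\ \|b\|_4^4\le n^{-\mathrm e}\}$.
As $q_n$ tends to zero along every sequence in these sets, $\sup_{\mathcal B_n}q_n\to0$.
By Markov's inequality,
\[
\E q_n(\hat b)\le\sup_{\mathcal B_n}q_n+CB_0^{-4}+Cn^{-\mathrm e}.
\]
Letting $n\to\infty$ and then $B_0\to\infty$ proves \eqref{eq:main}.
\end{proof}

\end{document}
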